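# Competitive Targeted Brute-Force Attacks: Racing to Guess with Side-Information

Claude

*Autonomous unpublished manuscript*

**Abstract.** Attackers who hold private side-information about a password are usually assumed to guess in decreasing order of posterior probability. If they are rivals, and each cares only about being first, this need not be an equilibrium. We ask how long the password survives at a Nash equilibrium of the race.

Suppose that $m\ge2$ agents observe the password through independent copies of one channel and that ties are broken fairly. We show that every symmetric equilibrium matches the best jointly planned lists in every positive moment of the guesswork, up to a factor depending only on the order of the moment. For two agents this holds at every equilibrium. For any $m$, every equilibrium matches $m-1$ planning agents up to the same factor. Unequal rivals behave differently. For a memoryless source and channel, let an informed agent, who wins ties, race an agent with no side-information. We find the exact guesswork exponent of the slowest equilibrium and, under an output symmetry, of every equilibrium. It can exceed the exponent of the informed agent alone, so adding an attacker can make the attack exponentially slower.

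## I. Introduction

A brute-force attacker tries candidate passwords until one is accepted. The number of trials, called the *guesswork*, measures the cost of the attack. In a targeted attack the attacker also holds side-information, such as a related password of the same user. Salamatian, Huleihel, Beirami, Cohen and Médard [1] studied $m$ such agents, each with an independent noisy observation of the password. They compared a centralized attack, which pools the observations, with a decentralized one, in which each agent follows his own posterior list until somebody succeeds. They also noted an intermediate option [1, Remark 1]: the agents may plan their lists together before seeing their observations.

In the examples of [1] pooling brings an exponential gain, so one may wonder why attackers would forgo it. An obvious reason is that they are rivals, and the account goes to whoever breaks it first. A rival, however, has no reason to use the posterior list. Even without side-information, the list $x_1,\dots,x_N$ loses to $x_2,\dots,x_N,x_1$ unless the password is $x_1$ [7]. This leads to our question.

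> *How long does a password survive when each agent maximizes only his probability of finding it first?*

The payoff does not reward speed, and an agent may postpone a likely candidate if nobody else is about to try it. Nevertheless, equally informed rivals at a symmetric equilibrium are as fast as a team that plans optimally, up to a constant. A rival with no information can have the opposite effect. He draws the informed agent onto the candidates that he threatens, and the delay can be exponential.

**Related Work:** Guesswork was introduced by Massey [2], and Arikan [3] found its exponents. Ordering by empirical entropy goes back to Arikan and Merhav [4]. Decentralized attacks are studied in [1], [5], with agents who are not strategic.

Races to open the right box appear in Fershtman and Rubinstein [6]. With two agents and no side-information, our game is the ranking duel of Immorlica et al. [7]. The two closest results are the following.

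- Dehghani et al. [8] proved that a minimax strategy of the ranking duel has expected rank at most three times the optimum. Our Lemma 1 uses a random exchange of positions, as they do. We do not improve their constant in their setting.
- Korman and Rodeh [9] allow many players, and bound the loss in the probability of success by a deadline. When ties pay nothing, they show that the best symmetric search algorithm is an equilibrium.

Neither work has private signals. Also, a constant-factor bound on the probability of success does not control guesswork moments, which depend on exponentially small probabilities of failure. Search games with private signals are studied in [10], [11], where players choose their locations simultaneously. To our knowledge, equilibrium guesswork with private side-information has not been studied.

Our comparison of $m$ rivals with $m-1$ planners is in the spirit of Bulow and Klemperer [12]. Lemma 2 adapts the analysis of greedy min-sum set cover [13], [14].

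**Main Contributions:**

- For arbitrary side-information, every equilibrium is as fast, up to a constant, as the *second* hit of any family of lists (Theorem 1).
- For conditionally i.i.d. side-information and fair ties, every symmetric equilibrium is within a constant of optimal planning. So is every equilibrium when $m=2$, and in general every equilibrium is within that constant of $m-1$ planners (Theorem 2). The constant is 40 for the mean, whatever the source, the channel and $m$. The resulting exponent can be strictly smaller than the decentralized exponent of [1].
- For a memoryless source and channel, and an informed agent who wins ties against a blind rival, we give a single-letter formula for the exponent of the slowest equilibrium. Under an output symmetry it is the exponent of every equilibrium (Theorem 3). For channels with positive entries and unequal rows, we determine exactly when it exceeds the single-agent exponent (Corollary 2).

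All results concern exact equilibria. We do not know whether asymmetric equilibria of three or more equally informed rivals can lose in the exponent.

## II. Notation and Background

Alphabets are finite, logarithms are natural, and $\rho>0$ is fixed. We write $[z]_+=\max\{z,0\}$, $h$ for binary entropy, and $H_\alpha$ for Rényi entropy. The relation $a_n\doteq b_n$ means $\frac1n\log(a_n/b_n)\to0$.

The password $X$ has a distribution $P$ of full support. The side-information channel is $W$, and $P_{XY}(x,y)=P(x)W(y|x)$. In the *memoryless setting* the password is a string $\mathbf X\sim P^n$ and the channel is $W^n$. Statements that do not mention $n$ hold for any finite source, and hence for strings.

The letter $J$ denotes a joint distribution that vanishes wherever $P_{XY}$ does. Put
$$
K(Q)=H(Q)+D(Q\|P),\qquad \Delta(J)=D(J_{Y|X}\|W|J_X),\qquad F(J)=K(J_X)+\Delta(J).
$$
Then $K$ is linear, $\Delta$ and $F$ are convex, and $H_J(X|Y)$ is concave in $J$.

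**Background on Guesswork:** A guessing function assigns to each $y$ a bijection $G(\cdot|y)$ from the $N$ candidates to the positions $\{1,\dots,N\}$. In the memoryless setting, the best exponent of $\mathbb E[G(\mathbf X|\mathbf Y)^\rho]$ is [3], [4]
$$
E_\rho=\max_J\{\rho H_J(X|Y)-D(J_X\|P)-\Delta(J)\}.
$$
The maximum is attained at
$$
J^*(x,y)\propto P_{XY}(x,y)^{\frac1{1+\rho}}\Big(\sum_{x'}P_{XY}(x',y)^{\frac1{1+\rho}}\Big)^{\rho}. \tag{1}
$$

We use the method of types [15], with type classes $\mathcal T(\cdot)$ and $d=|\mathcal X||\mathcal Y|$. There are at most $(n+1)^d$ joint types, and a string of type $Q$ has probability $e^{-nK(Q)}$. Given $\mathbf y\in\mathcal T(J_Y)$, at most $e^{nH_J(X|Y)}$ strings have joint type $J$ with it. Given $\mathbf X=\mathbf x\in\mathcal T(J_X)$, the joint type is $J$ with probability at most $e^{-n\Delta(J)}$. The last two bounds are tight up to polynomial factors. Ordering strings by empirical conditional entropy therefore gives a guessing function with
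$$
G^u(\mathbf x|\mathbf y)\le(n+1)^d e^{nH_J(X|Y)}\qquad\text{for }(\mathbf x,\mathbf y)\in\mathcal T(J). \tag{2}
$$

**Background on Games:** A finite game has a mixed Nash equilibrium, and a finite symmetric game has one in which all players use the same mixed strategy [16]. In a two-player constant-sum game, the equilibria are exactly the pairs of optimal strategies, and each player's optimal strategies form a convex set.

We also use duality for the assignment problem [17]. If $w(x,u)\ge0$ is the value of putting candidate $x$ in position $u$, there are *prices* $p_u,q_x\ge0$ with
$$
w(x,u)\le p_u+q_x,\qquad \sum_u p_u+\sum_x q_x=\max_g\sum_x w(x,g(x)), \tag{3}
$$
where $g$ ranges over bijections. Consequently $w(x,g(x))=p_{g(x)}+q_x$ for every maximizing $g$, and $p_u=\max_x[w(x,u)-q_x]_+$. In particular, if $w$ is non-increasing in $u$, so is $p_u$.

## III. Competitive Brute-Force Attack

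Agent $i\in\{1,\dots,m\}$ observes $Y_{(i)}$ and makes one guess per round. We compare two ways of choosing the lists.

**Planned Mechanism:** The agents choose their guessing functions together and then act separately. With $k$ agents, the best they can achieve is
$$
\mathrm{OPT}_\rho(k)=\min_{G'_1,\dots,G'_k}\mathbb E\Big[\min_{j\le k}G'_j(X|Y_{(j)})^\rho\Big].
$$

**Competitive Mechanism:** A strategy of agent $i$ is a random guessing function $G_i$, drawn privately. Let
$$
T_i=G_i(X|Y_{(i)}),\qquad T=\min_iT_i.
$$
The winner $I$ is an agent with $T_I=T$. Ties are settled by a priority order, which is either fixed or drawn secretly and independently of everything else. Ties are *fair* if this order is uniformly random. Agent $i$ maximizes $\Pr(I=i)$, and we study $\mathbb E[T^\rho]$ at Nash equilibria. Every answer before the end of the race is "no", so adaptive strategies add nothing.

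**Toy Example:** Let each password symbol be a pair $(A,B)$ of independent bits, with $A\sim\mathrm{Bern}(\delta)$, $B$ uniform and $0<\delta<1/2$. An informed agent sees $B\oplus Z$, with his own independent noise $Z\sim\mathrm{Bern}(\delta)$. For $\delta=0.1$, the exponents of the mean guesswork are as follows. They are derived at the end of this section.

| Attack | Exponent (nats) |
|---|---|
| Two informed agents who pool their observations | 0.777 |
| Two informed rivals, fair ties, any equilibrium | 0.883 |
| Two informed agents with posterior lists | at least 0.888 |
| One informed agent alone | 0.940 |
| One informed agent, who wins ties, and a blind rival, any equilibrium | 0.998 |

### A. Arbitrary Rivals

In this subsection the joint law of $(X,Y_{(1)},\dots,Y_{(m)})$ and the tie rule are arbitrary.

**Theorem 1.** *Let $m\ge2$, let $G'_1,\dots,G'_m$ be any guessing functions, and let $T'$ be the second smallest of the $m$ numbers $G'_i(X|Y_{(i)})$. Every equilibrium satisfies*
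$$
\mathbb E[T^\rho]\le(1+\rho)^{1+\rho}\,\mathbb E[(T'+1)^\rho].
$$

The proof uses one simple deviation.

**Lemma 1.** *Let $t>0$, and let $\ell_i\ge0$ satisfy $\sum_x\ell_i(x,y)\le t$ for all $i$ and $y$. At every equilibrium and for every integer $s\ge1$,*
$$
\mathbb E\Big[\mathbf 1\{T>s\}\sum_{i\ne I}\ell_i(X,Y_{(i)})\Big]\le t\Pr(T=s). \tag{4}
$$

*Proof.* We may assume $s\le N$. Let agent $i$ select candidate $x$ with probability $\ell_i(x,Y_{(i)})/t$, and no candidate with the remaining probability. If the selected candidate lies after position $s$ in his list, he exchanges it with the one in position $s$.

Only the candidate in position $s$ is delayed. So a win can become a loss only on the event $\{T=s,\,I=i\}$. A loss becomes a win whenever $T>s$, $I\ne i$ and the selected candidate is $X$. The deviation is not profitable, so
$$
\tfrac1t\,\mathbb E\big[\ell_i(X,Y_{(i)})\mathbf 1\{T>s,\ I\neq i\}\big]\le\Pr(T=s,\ I=i).
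$$
Summing over $i$ gives (4). ∎

*Proof of Theorem 1.* Take $\ell_i(x,y)=\mathbf 1\{G'_i(x|y)\le t\}$. If $T'\le t$, at least two of the $\ell_i(X,Y_{(i)})$ equal one, and only one agent wins. Hence (4) gives
$$
\Pr(T>s)\le\Pr(T'>t)+t\Pr(T=s).
$$
Lemma 2 in the Appendix converts this into the stated bound. ∎

### B. Equally Informed Rivals

We now return to the model of [1], in which the $Y_{(i)}$ are independent given $X$, each with law $W(\cdot|X)$.

**Theorem 2.** *In this model, let $m\ge2$, let ties be fair, and put $C_\rho=2\cdot5^\rho(1+\rho)^{1+\rho}$.*

*(a) Every equilibrium satisfies $\mathbb E[T^\rho]\le C_\rho\,\mathrm{OPT}_\rho(m-1)$.*

*(b) Every symmetric equilibrium satisfies*
$$
\mathrm{OPT}_\rho(m)\le\mathbb E[T^\rho]\le C_\rho\,\mathrm{OPT}_\rho(m).
$$

*(c) If $m=2$, the bounds in (b) hold at every equilibrium.*

**Corollary 1.** *In the memoryless setting, with fixed $m\ge2$ and fair ties, $\frac1n\log\mathbb E[T^\rho]$ converges to*
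$$
E^{(p)}_\rho(m)=\max_J\{\rho H_J(X|Y)-D(J_X\|P)-m\Delta(J)\} \tag{5}
$$
*along every sequence of symmetric equilibria, and along every sequence of equilibria if $m=2$. For any sequence of equilibria, all limit points lie between $E^{(p)}_\rho(m)$ and $E^{(p)}_\rho(m-1)$.*

The corollary follows from Theorem 2 and Lemma 3, which is a routine evaluation of $\mathrm{OPT}_\rho$ by types.

*Proof of Theorem 2.* The lower bound in (b) holds for any strategies. For the upper bounds, let $k=m-1$ in (a) and $k=m$ in (b). Let $G'_1,\dots,G'_k$ attain $\mathrm{OPT}_\rho(k)$, and let $T'$ be the time of their first hit. Fix integers $s,t\ge1$. We apply Lemma 1 with every $\ell_i$ equal to
$$
\ell(x,y)=\frac1k\sum_{j=1}^k\mathbf 1\{G'_j(x|y)\le t\}\in[0,1].
$$

Fix $x$, and put $S_i=\Pr(T_i>s|X=x)$ and $a_j=\Pr(G'_j(x|Y)>t|X=x)$. By conditional independence,
$$
S:=\Pr(T>s|X=x)=\prod_{i\le m}S_i,\qquad S':=\Pr(T'>t|X=x)=\prod_{j\le k}a_j.
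$$
Suppose $S>0$ and condition on $\{X=x,\,T>s\}$. This event constrains each pair $(G_i,Y_{(i)})$ separately, so the $Y_{(i)}$ remain independent. Let $b_{ij}$ be the conditional probability that $G'_j(x|Y_{(i)})\le t$. Then $1-b_{ij}\le a_j/S_i$, and $\ell(x,Y_{(i)})$ has conditional mean $b_i=\frac1k\sum_jb_{ij}$.

For distinct agents $i_1,\dots,i_k$,
$$
\sum_jb_{i_jj}\ \ge\ 1-\prod_j(1-b_{i_jj})\ \ge\ \theta:=[1-S'/S]_+ .
$$
Averaging over the orderings of these agents shows that *any $k$ of the numbers $b_i$ have sum at least $\theta$.*

Numbers $l_i\in[0,1]$ satisfy $\max_il_i\le1-\prod_i(1-l_i)$. Hence the conditional mean of $\sum_{i\ne I}\ell(x,Y_{(i)})$ is at least
$$
\Phi:=\sum_ib_i-1+\prod_i(1-b_i)=\sum_ib_i\Big(1-\prod_{j<i}(1-b_j)\Big).
$$
We claim that $\Phi\ge\theta^2/4$.

In case (a), relabel so that $b_1\ge\dots\ge b_m$, and put $z_i=b_2+\dots+b_i$. Then $z_i\le b_1+\dots+b_{i-1}$ and $z_m\ge\theta$. Since $1-e^{-z}\ge z/2$ on $[0,1]$,
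$$
\Phi\ge\sum_{i\ge2}b_i(1-e^{-z_i})\ge\int_0^{\theta}(1-e^{-z})\,dz\ge\theta^2/4.
$$
In case (b), the $b_i$ are all equal, so each is at least $\theta/m$. Since $\Phi$ is non-decreasing in each $b_i$,
$$
\Phi\ge\theta-1+(1-\theta/m)^m\ge\theta-1+(1-\theta/2)^2=\theta^2/4.
$$

Now $\theta^2\ge2\theta-1\ge1-2S'/S$. So the left side of (4), conditioned on $X=x$, is at least $(S-2S')/4$. This is also true when $S=0$. Averaging over $x$ gives
$$
\Pr(T>s)\le2\Pr(T'>t)+4t\Pr(T=s).
$$
Lemma 2 and the inequality $4T'+1\le5T'$ prove (a) and (b).

For (c), the game is symmetric and constant-sum. If $(\sigma,\tau)$ is an equilibrium, both strategies are optimal in either role, so $(\sigma,\sigma)$ and $(\tau,\tau)$ are equilibria too. Moreover,
$$
\mathbb E_{\sigma,\tau}[T^\rho]=\sum_{s,x}\big(s^\rho-(s-1)^\rho\big)P(x)\Pr\nolimits_\sigma(T_1\ge s|x)\Pr\nolimits_\tau(T_2\ge s|x).
$$
By Cauchy–Schwarz this is at most $(\mathbb E_{\sigma,\sigma}[T^\rho]\,\mathbb E_{\tau,\tau}[T^\rho])^{1/2}$, and (b) applies to both factors. ∎

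### C. A Blind Rival

Let agent 1 observe $Y$, let agent 2 observe nothing, and let agent 1 win all ties.

Call $P_{XY}$ *output-symmetric* if for all $y,y'$ there are permutations $\phi$ of $\mathcal X$ and $\chi$ of $\mathcal Y$ with $\chi(y)=y'$ and $P_{XY}(\phi(\cdot),\chi(\cdot))=P_{XY}$. This property passes to $n$-fold products.

**Theorem 3.** *For this race in the memoryless setting,*
$$
\lim_{n\to\infty}\frac1n\log\max_{\text{equilibria}}\mathbb E[T^\rho]=E^{(b)}_\rho,
$$
*where*
$$
E^{(b)}_\rho=\min_{0\le\gamma\le1}\Big\{\log\sum_xP(x)^{1-\gamma}+\max_J\big[\rho H_J(X|Y)-\gamma F(J)\big]\Big\}. \tag{6}
$$
*If $P_{XY}$ is output-symmetric, then $\frac1n\log\mathbb E[T^\rho]\to E^{(b)}_\rho$ along every sequence of equilibria.*

**Corollary 2.** *We have $E_\rho\le E^{(b)}_\rho\le\rho H_{1/(1+\rho)}(P)$. If $W$ has positive entries and its rows are not all equal, then $E_\rho<E^{(b)}_\rho$ if and only if the marginal $J^*_X$ of (1) is not uniform.*

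In particular, the second hit in Theorem 1 cannot be replaced by the first, whatever the constant.

The cause of the slowdown is as follows. An agent who is alone minimizes the *total* probability that remains after $t$ guesses. A blind rival can attack any single string on which much probability remains, so against him the informed agent must keep the *largest* remaining probability small. The relevant quantity is
$$
\mu(t)=\min_G\max_x\Pr\big(X=x,\ G(X|Y)>t\big), \tag{7}
$$
where the minimum is over random guessing functions. Strings whose prior probability is well below this level are not yet threatened. They may be left untried even when the side-information points to them. Lemma 4 in the Appendix makes this precise through the prices $p_s$ of the rival's assignment problem.

*Proof of Theorem 3.* Let $\psi(\gamma)$ be the inner maximum in (6), and let $\Psi(\gamma)$ be the expression in braces. Both are continuous. We have
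$$
\log\sum_xP(x)^{1-\gamma}=\max_Q\,[H(Q)-(1-\gamma)K(Q)].
$$
After this substitution, the objective in (6) is concave in $(J,Q)$ and affine in $\gamma$. The minimax theorem gives
$$
E^{(b)}_\rho=\max_{J,Q}\big\{\rho H_J(X|Y)+H(Q)-\max[K(Q),F(J)]\big\}. \tag{8}
$$
Taking $J=J^*$ and $Q=J^*_X$ shows that $E^{(b)}_\rho\ge E_\rho\ge0$.

*Upper bound.* Fix any equilibrium and $\gamma\in(0,1]$. Using $G^u$ in (7) and applying (2),
$$
\mu(t)\le(n+1)^d\max\big\{e^{-nF(J)}:\ (n+1)^de^{nH_J(X|Y)}>t\big\},
$$
where an empty maximum is zero. Since $-\gamma F(J)\le\psi(\gamma)-\rho H_J(X|Y)$, this gives
$$
\mu(t)^\gamma\le\mathrm{poly}(n)\,e^{n\psi(\gamma)}t^{-\rho}.
$$
For $s>4n^2$, apply Lemma 4(ii) with $k=n^2$ and $t=\lfloor(s-1)/(4n^2)\rfloor\ge s/(8n^2)$. We obtain
$$
p_s^\gamma\le\mathrm{poly}(n)\,e^{n\psi(\gamma)}s^{-\rho}+2^{-\gamma n^2}.
$$
By Lemma 4(i),
$$
\Pr(T>s)\le\sum_{\mathbf x}\min\{P^n(\mathbf x),2p_s\}\le(2p_s)^\gamma\Big(\sum_xP(x)^{1-\gamma}\Big)^n.
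$$
Multiply by $(s+1)^\rho-s^\rho=O(s^{\rho-1})$ and sum over $4n^2<s<|\mathcal X|^n$. The sum of $1/s$ is $O(n)$, and the terms containing $2^{-\gamma n^2}$ contribute $o(1)$. The range $s\le4n^2$ contributes at most $\mathrm{poly}(n)$ to $\mathbb E[T^\rho]$. As $\Psi(\gamma)\ge0$,
$$
\mathbb E[T^\rho]\le\mathrm{poly}(n)\,e^{n\Psi(\gamma)}
$$
uniformly over equilibria. Taking the infimum over $\gamma\in(0,1]$ proves the upper bound.

*Lower bound.* Let $(J,Q)$ attain (8). If $H_J(X|Y)=0$, then $E^{(b)}_\rho\le0$ and $T\ge1$ suffices. Otherwise choose $n$-types $J_n\to J$ and $Q_n\to Q$, with $J_n$ vanishing wherever $J$ does. Let $M\doteq e^{nH_J(X|Y)}$ be the number of strings having joint type $J_n$ with a given $\mathbf y\in\mathcal T(J_{n,Y})$. Put
$$
s=\lfloor M/4\rfloor,\qquad \nu=\frac{\Pr((\mathbf X,\mathbf Y)\in\mathcal T(J_n))}{4\,|\mathcal T(J_{n,X})|}\doteq e^{-nF(J)}.
$$
Every guessing function puts at least half of the equiprobable pairs in $\mathcal T(J_n)$ after position $2s$. Averaging over $\mathbf x\in\mathcal T(J_{n,X})$ gives $\mu(2s)\ge2\nu$. By Lemma 4(i), $p_s\ge\nu$.

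By Lemma 4(iii), there is therefore an equilibrium at which
$$
\Pr(\mathbf X=\mathbf x,\ T_1>s/2)\ge\tfrac12\min\{P^n(\mathbf x),\nu\}\qquad\text{for all }\mathbf x. \tag{9}
$$
In the output-symmetric case, Lemma 4(iv) gives (9) at every equilibrium.

Let $\Sigma=\sum_{\mathbf x}\min\{P^n(\mathbf x),\nu\}$. The class $\mathcal T(J_{n,X})$ has at least $M\ge s$ members, each of probability at least $\nu$, so $\Sigma\ge s\nu$. The first $\lfloor s/2\rfloor$ guesses of agent 2 thus account for at most half of $\Sigma$. His list is independent of $(\mathbf X,T_1)$, so (9) gives $\Pr(T>s/2)\ge\Sigma/4$. Keeping only the strings of type $Q_n$,
$$
\mathbb E[T^\rho]\ge\tfrac14(s/2)^\rho\,|\mathcal T(Q_n)|\min\{e^{-nK(Q_n)},\nu\}\doteq e^{nE^{(b)}_\rho}.\qquad∎
$$

*Proof of Corollary 2.* The first inequality was shown after (8). For the second, take $\gamma=\rho/(1+\rho)$ in (6) and use $H_J(X|Y)\le H(J_X)$ and $F(J)\ge K(J_X)$. This gives $\Psi(\gamma)\le(1+\rho)\log\sum_xP(x)^{1/(1+\rho)}$.

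Now let $W$ be positive, with rows not all equal. By (1), $J^*(x,y)/P_{XY}(x,y)$ is proportional to $J^*(x|y)^{-\rho}$. If $J^*_{Y|X}=W$, this ratio depends only on $x$. Then $J^*$ is a product distribution and the rows of $W$ are equal, a contradiction. Hence $\Delta(J^*)>0$. Evaluating at $J^*$ gives
$$
\Psi(\gamma)\ge E_\rho+(1-\gamma)\Delta(J^*),\qquad \Psi(1)\ge E_\rho+\log|\mathcal X|-H(J^*_X).
$$
If $J^*_X$ is not uniform, then $\Psi>E_\rho$ on all of $[0,1]$, so $E^{(b)}_\rho>E_\rho$.

If $J^*_X$ is uniform, then both $H(J_X)$ and the objective defining $E_\rho$ are stationary at the interior point $J^*$. So is the concave function $\rho H_J(X|Y)-F(J)$, which is that objective minus $H(J_X)$. Thus $J^*$ maximizes it, and $\Psi(1)=E_\rho$. ∎

**Remark 1.** The slowdown requires patient agents. Suppose the winner is paid $v(T)$, where $v$ is positive and non-increasing, and $v(2s)\le(1-\eta)v(s)$ for some $\eta>0$ and all $s$. For any side-information and any guessing functions $G'_i$, let $T'$ be their first hit. The exchange in Lemma 1 now loses at most $v(s)$ on $\{T=s,\,I=i\}$. It gains at least $\eta v(s)$ when it selects $X$ and $T\ge2s$. Hence
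$$
\Pr(T\ge2s)\le\Pr(T'>t)+(t/\eta)\Pr(T=s).
$$
Put $s=\lceil u\rceil$ and $t=\beta u$, and integrate as in Lemma 2 to get
$$
\mathbb E[\lfloor T/2\rfloor^\rho]\le\beta^{-\rho}\mathbb E[T'^\rho]+(\beta\rho/\eta)\mathbb E[T^\rho].
$$
Since $T^\rho\le1+3^\rho\lfloor T/2\rfloor^\rho$, the choice $\beta=\eta/(2\rho3^\rho)$ gives $\mathbb E[T^\rho]\le2+2(3/\beta)^\rho\mathbb E[T'^\rho]$. With such a prize, every equilibrium is within a constant of optimal planning.

**Toy Example, continued:** Flipping both $B$ and $Y$ shows that the example is output-symmetric. The objectives in (5) and in $\psi(\gamma)$ are concave and invariant under this flip. We may therefore take $B$ uniform and independent of $(A,Z)$, and then $H_J(X|Y)=H_J(A)+H_J(Z|A)$. The maximizations over the laws of $A$ and of $Z$ given $A$ separate. With $\Lambda(\beta)=\log(\delta^\beta+(1-\delta)^\beta)$, they give
$$
E^{(p)}_\rho(m)=(1+\rho)\Lambda\big(\tfrac1{1+\rho}\big)+(m+\rho)\Lambda\big(\tfrac m{m+\rho}\big),\qquad E_\rho=E^{(p)}_\rho(1),
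$$
$$
E^{(b)}_\rho=\min_{0\le\gamma\le1}\Big\{\Lambda(1-\gamma)+\rho\Lambda\big(\tfrac\gamma\rho\big)+(\gamma+\rho)\Lambda\big(\tfrac\gamma{\gamma+\rho}\big)\Big\}.
$$
Under $J^*$ the bit $A$ is biased. By Corollary 2, every equilibrium against a blind rival is exponentially slower than the informed agent alone.

The maximizer of (5) has $A\sim\mathrm{Bern}(\alpha)$ and $Z\sim\mathrm{Bern}(\zeta)$. Here $\alpha,\zeta<1/2$ are the values of $\delta^\beta e^{-\Lambda(\beta)}$ at $\beta=\frac1{1+\rho}$ and $\beta=\frac m{m+\rho}$, which differ when $m\ge2$. A posterior list orders the pairs $(\mathbf a,\mathbf z)$ by total Hamming weight. So when $\mathbf A$ and all the noise strings have these types, each agent needs $\doteq e^{2nh((\alpha+\zeta)/2)}$ guesses. The decentralized exponent of [1] is thus at least
$$
E^{(p)}_\rho(m)+\rho\big[2h(\tfrac{\alpha+\zeta}2)-h(\alpha)-h(\zeta)\big]>E^{(p)}_\rho(m).
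$$
Finally, the pooled entry of the table is $2\Lambda(1/2)+\log(1+4\delta(1-\delta))$, by [3] and [1, Corollary 2].

## Appendix: Additional Lemmas

The first lemma turns a tail inequality into a moment bound.

**Lemma 2.** *Let $T,T'$ be bounded positive integer random variables, and let $a,b\ge1$. Suppose that for all integers $s,t\ge1$,*
$$
\Pr(T>s)\le a\Pr(T'>t)+bt\Pr(T=s).
$$
*Then $\mathbb E[T^\rho]\le a(1+\rho)^{1+\rho}\,\mathbb E[(bT'+1)^\rho]$.*

*Proof.* Let $U=bT'+1$. For every real $z>0$,
$$
\Pr(T\ge s)\le a\Pr(U>z)+z\Pr(T=s).
$$
This is trivial if $z<b+1$, and otherwise follows from the hypothesis with $t=\lfloor(z-1)/b\rfloor$. Take $s=\lceil u\rceil$ and $z=u/(1+\rho)$, multiply by $\rho u^{\rho-1}$, and integrate over $u>0$. Since $\int_{s-1}^su^\rho du\le s^\rho$,
$$
\mathbb E[T^\rho]\le a(1+\rho)^\rho\,\mathbb E[U^\rho]+\frac\rho{1+\rho}\,\mathbb E[T^\rho].
$$
Rearranging proves the lemma. ∎

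**Lemma 3.** *In the memoryless setting with conditionally i.i.d. observations, $\mathrm{OPT}_\rho(m)\doteq e^{nE^{(p)}_\rho(m)}$ for each fixed $m\ge1$.*

*Proof.* Let all agents use $G^u$, and bound the minimum by the geometric mean. By (2) and the type estimates,
$$
\mathrm{OPT}_\rho(m)\le\sum_{\mathbf x}P^n(\mathbf x)\Big(\mathbb E\big[G^u(\mathbf x|\mathbf Y)^{\rho/m}\,\big|\,\mathbf X=\mathbf x\big]\Big)^m\le\mathrm{poly}(n)\,e^{nE^{(p)}_\rho(m)}.
$$
Conversely, let the types $J_n$ tend to a maximizer $J$ of (5). All $m$ pairs $(\mathbf X,\mathbf Y_{(i)})$ lie in $\mathcal T(J_n)$ with probability $\doteq e^{-n[D(J_X\|P)+m\Delta(J)]}$. Given this event and any one $\mathbf Y_{(i)}$, the password is uniform on $M\doteq e^{nH_J(X|Y)}$ strings. Each agent then succeeds within $M/(2m)$ guesses with probability at most $1/(2m)$. So all of them need more than $M/(2m)$ guesses with conditional probability at least $1/2$, which gives the matching lower bound. ∎

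The last lemma describes the race against a blind rival for any finite source. Fix an equilibrium $(\sigma,\tau)$, and let $V$ be the winning probability of agent 2. Put
$$
c(x,u)=\Pr(X=x,\ T_1>u).
$$
A list $g$ of agent 2 wins with probability $\sum_xc(x,g(x))$. Let $p_u,q_x$ be prices (3) for $w=c$. Their total is $V$, and $1\ge p_1\ge\dots\ge p_N=0$. Set $p_u=0$ for $u>N$.

**Lemma 4.** *For all integers $s,t,k\ge1$, the following hold.*

*(i) $\Pr(X=x,\ T>s)\le2p_s$ for every $x$, and $\mu(2s)\le2p_s$.*

*(ii) $p_{1+4kt}\le\max\{2\mu(t),2^{-k}\}$.*

*(iii) There is an equilibrium $(\sigma',\tau)$ at which $\Pr(X=x,\ T_1>s/2)\ge\frac12\min\{P(x),p_s\}$ for every $x$.*

*(iv) If $P_{XY}$ is output-symmetric, then $c(x,s)\ge\min\{P(x),p_s\}$ for every $x$.*

*Proof.* The claims involving $s$ are trivial for $s\ge N$, so assume $s<N$.

Parts (i) and (ii) use the following deviation. Agent 1 picks a set $L$ of at most $t$ candidates, depending on $Y$ and on private randomness. He moves those members of $L$ that lie after position $s$ to the positions directly after $s$, and otherwise keeps his order. No candidate is delayed by more than $t$ rounds. Define $\tilde p_u=p_u$ for $u\le s$, and $\tilde p_u=p_{\max\{s,u-t\}}$ for $u>s$. The new array $c'$ then satisfies
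$$
c'(x,u)\le\tilde p_u+q_x\ \text{ for all }u,\qquad c'(x,u)\le\Pr(X=x,\ x\notin L)\ \text{ for }u\ge s+t. \tag{10}
$$
Also $\tilde p_u\ge p_u$ and $\sum_u\tilde p_u+\sum_xq_x\le V+tp_s$. Since $\tau$ is optimal, it still wins with probability at least $V$.

(i) Take $L=\{x\}$ and $t=1$. By (10), a list $g$ now wins with probability at most
$$
V+p_s-\mathbf 1\{g(x)>s\}\,c(x,g(x)).
$$
Averaging over $g\sim\tau$ shows that, in the original equilibrium, $\Pr(X=x,\ s<T_2<T_1)\le p_s$.

Next, let $g$ lie in the support of $\tau$, with $g(x)=u>s$. Then $c(x,u)=p_u+q_x$, so
$$
\Pr(X=x,\ s<T_1\le u)=c(x,s)-c(x,u)\le p_s-p_u\le p_s.
$$
Hence $\Pr(X=x,\ s<T_1\le T_2)\le p_s$. Adding the two bounds gives the first claim. A single guesser who sees $Y$ can simulate both agents and interleave their lists, which gives the second.

(ii) Let $L$ consist of the first $t$ guesses of a function attaining (7). By (10), $c'(x,u)\le q_x+\min\{\tilde p_u,\mu(t)\}$ for $u>s+t$. Therefore
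$$
V\le V+tp_s-\sum_{u>s}[p_u-\mu(t)]_+.
$$
If $p_{s+4t}>2\mu(t)$, the first $4t$ terms of the sum total at least $2t\,p_{s+4t}$, and so $p_{s+4t}\le p_s/2$. Thus $p_{s+4t}\le\max\{2\mu(t),p_s/2\}$ for every $s$. Iterating from $p_1\le1$ proves (ii).

(iii) Agent 1 draws $\xi$ uniformly from $(0,1)$. Choose constants $z_x$ such that the event $\mathcal M_x=\{X=x,\ T_1+\xi\ge z_x\}$ has probability $\min\{P(x),p_s\}$. He *marks* each candidate $x$ with $G_1(x|Y)+\xi\ge z_x$. He then rearranges his first $s$ positions: the unmarked candidates come first, in their old order, and the marked ones follow in uniformly random order. Call this strategy $\sigma'$ and its array $c'$.

For $u\ge s$ we have $c'(x,u)=c(x,u)$. For $u<s$, only marked candidates are delayed, so $c'(x,u)$ is at most the probability of $\{X=x,\,T_1>u\}\cup\mathcal M_x$. These two events are nested, because both are upper level sets of $T_1+\xi$ within $\{X=x\}$. Hence
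$$
c'(x,u)\le\max\{c(x,u),p_s\}\le p_u+q_x.
$$
No list wins against $\sigma'$ with probability above $V$, so $\sigma'$ is optimal and $(\sigma',\tau)$ is an equilibrium.

A marked candidate either lies after position $s$ or is uniform on a final segment of $\{1,\dots,s\}$. In both cases it lies after $s/2$ with probability at least $1/2$, which proves (iii).

(iv) The pairs $(\phi,\chi)$ preserving $P_{XY}$ form a group. Let $\bar\tau$ be the average of $\tau$ over this group. It is optimal, so $(\sigma,\bar\tau)$ is an equilibrium. Given $y$, every list used by $\sigma$ therefore solves the assignment problem with values
$$
w_y(x,u)=P_{XY}(x,y)\Pr\nolimits_{\bar\tau}(g(x)\ge u).
$$
By output symmetry these arrays differ only by a relabeling of the candidates. They thus admit common position prices $\lambda_1\ge\dots\ge\lambda_N$. If, given $y$, the strategy $\sigma$ puts $x$ in position $u$ with positive probability, then (3) gives
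$$
w_y(x,v)-w_y(x,u)\le\lambda_v-\lambda_u\qquad\text{for all }v. \tag{11}
$$

We may assume $p_s>0$. Since $c$ is non-increasing in its second argument, we may also replace $s$ by the last position with the same price. Then $p_s>p_{s+1}$.

Let $x'$ be a candidate that $\bar\tau$ puts in position $s$ with positive probability. Then $c(x',s)-c(x',s+1)\ge p_s-p_{s+1}>0$. So for some $y$ with $P_{XY}(x',y)>0$, the strategy $\sigma$ puts $x'$ in position $s+1$ with positive probability. By (11),
$$
\lambda_s-\lambda_{s+1}\ge w_y(x',s)-w_y(x',s+1)>0.
$$

Now take any $x$ with $c(x,s)<P(x)$, as otherwise there is nothing to prove. Let $u\le s$ be the last position with $\Pr(X=x,\,T_1=u)>0$, and let $y$ be an observation under which this occurs. By (11),
$$
w_y(x,u)-w_y(x,s+1)\ge\lambda_u-\lambda_{s+1}>0.
$$
Hence $\bar\tau$ puts $x$, with positive probability, in some position $v$ with $u\le v\le s$. By the choice of $u$,
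$$
c(x,s)=c(x,v)=p_v+q_x\ge p_s.\qquad∎
$$
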